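# Regret Below √T for Online Model-Based Control of Smooth Deterministic Systems under a Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Nan et al. (2025) bound the regret of online model-based policy optimization by $O(\sqrt T)$ plus a term in the error of the model's gradients. They leave the joint analysis of model and policy learning open. We give such an analysis for a modified algorithm. We assume smooth deterministic dynamics, exactly observed states, i.i.d. references, room for small input perturbations, and a Polyak–Łojasiewicz (PL) condition on the expected cost.

For any uniformly Lipschitz sequence of learned models, the regret is controlled by the observed one-step prediction errors and is at most $O(\sqrt T)$. If the dynamics have Hölder smoothness $s\ge2$ in $d$ state and input variables, a suitable model learner gives regret $O(\log T+T^{1/2-s/d})$. This is optimal among learners that fix their policy and perturbation before each reference is drawn. If $s>d/2$ and references can also be sampled offline, the regret is bounded independently of $T$. No bound on distribution shift or Jacobian error is assumed.

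## 1 Introduction

A robot that learns on its own hardware pays for every episode. Nan et al. (2025) reduce this cost by fitting a dynamics model online and differentiating it along measured trajectories. With a tuned step size, their main bound after $T$ episodes has the form

$$
\mathbb E R_T=O\Big(\sqrt T+\sqrt{T\,\mathbb E\textstyle\sum_t\|\delta_t\|^2}\Big),\tag{1}
$$

where $\delta_t$ is the error of the model-based policy gradient.

This leaves three questions. The model is trained on predictions, and accurate predictions need not give accurate Jacobians. The model's own guarantee depends on the drift of the data distribution, which depends on the policy updates. Finally, it is unclear whether $\sqrt T$ is the right rate when transitions are noise-free.

### 1.1 Contributions

We perturb one input per episode and use the measured cost to correct the model gradient. Under Assumptions 1 and 2 below, we prove the following.

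**A bound in terms of prediction error.** Theorem 1 holds for any uniformly Lipschitz model sequence. It gives regret $O(\sqrt T)$, the best case of (1), however inaccurate the model is. It also gives
$$O\Big(\log T+\sqrt{\log T\cdot\mathbb E\textstyle\sum_t e_t^2}\Big),$$
where $e_t$ is the observed one-step prediction error.

**Rates for the coupled process.** Suppose the dynamics have Hölder smoothness $s\ge2$ and each policy visits a set of dimension at most $d$. One can always take $d=n+m$, the number of state and input variables. Theorems 3 and 4 give the following minimax rates, for learners that commit before seeing the episode's reference.

| Smoothness | References seen only in episodes | References can also be sampled offline |
|---|---|---|
| $s<d/2$ | $\Theta(T^{1/2-s/d})$ | $\Theta(T^{1/2-s/d})$ |
| $s=d/2$, $d=n+m$ | $\Theta(\log T)$ | $O(\log T)$ |
| $s=d/2$, $d<n+m$ | $\Omega(\log T)$ and $O(\log^{3/2}T)$ | $O(\log^{3/2}T)$ |
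| $s>d/2$ | $\Theta(\log T)$ | $O(1)$ |

The upper bounds do not depend on the number of policy parameters. They extend to general classes of Lipschitz models with polynomial metric entropy.

Our PL condition concerns the expected cost, whereas Nan et al. state one for each reference. Section 3.3.4 shows that their condition alone does not imply (1), even with exact gradients.

Section 2 discusses earlier work. Section 3 contains the algorithm and its analysis, and Section 4 its scope and limitations. The lower bounds are proved in the Appendix.

## 2 Related Work

### 2.1 Online Learning for Control

Ma, Zeilinger and Muehlebach (2024) obtain $O(\sqrt T)$ local regret from a given model whose gradient error is sufficiently small. Lin et al. (2024) learn the model online and also bound local regret. They use random disturbances to pass from prediction error to Jacobian error.

For noisy systems, Kakade et al. (2020) and Muehlebach, He and Jordan (2025) obtain square-root rates for parametric models. Wang et al. (2025) obtain polylogarithmic regret for parametric models when the optimal policy is persistently exciting. We treat noise-free systems, allow nonparametric dynamics, and need no identifiability.

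### 2.2 Correcting Model-Based Gradients

Our estimator combines the spherical estimator of Flaxman, Kalai and McMahan (2005) with an action-dependent control variate, as in Q-Prop (Gu et al., 2017) and LAX (Grathwohl et al., 2018). Related combinations of known gradients with zeroth-order information appear in Li and Han (2022), Zuliani, Balta and Lygeros (2025), and Chayti, Mirrokni and Jaggi (2026). We also use growing batches (Friedlander and Schmidt, 2012) and self-confident tuning (Auer, Cesa-Bianchi and Gentile, 2002).

Our exponent combines two known effects. One is the gain from subtracting an approximation before sampling (Bakhvalov, 1959). The other is the $\sqrt T$ cost of noisy strongly convex bandit optimization (Shamir, 2013). Our lower bound has no observation noise to work with. One smooth function, observed exactly, has to hide the signal.

### 2.3 Online Model Learning

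Our model learners adapt halving (Littlestone, 1988), its multiscale use (Liu, Paes Leme and Schneider, 2021), the Widrow–Hoff analysis (Cesa-Bianchi, Long and Warmuth, 1996), and chaining (Gaillard and Gerchinovitz, 2015). Doron-Arad, Mehalel and Mossel (2026) bound realizable online regression loss by an entropy integral. We need Lipschitz predictors and error counts at every scale, so we include proofs. We do not claim the regression rates as new.

## 3 Methodology

### 3.1 Problem Formulation

Let $\mathcal X\subseteq[-1,1]^n$, $\mathcal U\subseteq[-1,1]^m$ and $\Phi\subset\mathbb R^{n_\phi}$ be compact convex sets with nonempty interiors, and put $\mathcal Z=\mathcal X\times\mathcal U$. The dynamics $f:\mathcal Z\to\mathcal X$ are unknown. The policy class $\pi$ and the cost $c$ are known.

A reference $\xi=(\tilde x_0,\dots,\tilde x_{H-1})$, with $H\ge2$, determines $x_0$ by a known rule. Its entries may encode the time index. For a parameter $\phi\in\Phi$ and input offsets $o=(o_\tau)$ with $\|o_\tau\|\le h_0\le1$, set

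$$
u_\tau=\pi_\phi(x_\tau,\tilde x_\tau)+o_\tau,\qquad x_{\tau+1}=f(x_\tau,u_\tau),\qquad g(\phi,o;\xi)=\sum_{\tau=0}^{H-1}c(x_\tau,u_\tau,\tilde x_\tau).
$$

In episode $t$ the learner chooses $(\phi^{(t)},o^{(t)})$, possibly at random. Then $\xi_t\sim\mathcal D$ is drawn independently, and the learner observes $\xi_t$ and the trajectory. Let $G(\phi)=\mathbb E\,g(\phi,0;\xi)$, with minimizer $\phi^\star\in\Phi$. The regret includes the cost of the offsets:

$$
R_T=\sum_{t=1}^T\big[g(\phi^{(t)},o^{(t)};\xi_t)-g(\phi^\star,0;\xi_t)\big].
$$

The learner *has a generator* if it can sample from $\mathcal D$ without running the system.

**Assumption 1.** The maps $f$ and $c$, as functions of $(x,u)$, and $\pi$, as a function of $(\phi,x)$, are $L$-Lipschitz and have $L$-Lipschitz derivatives, uniformly in the reference. The ball of radius $h_0>0$ around every policy output lies in $\mathcal U$.

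By the chain rule, $g$ and its gradient are Lipschitz in $(\phi,o)$, with constants depending only on $L$ and $H$. Let $\beta$ be the resulting Lipschitz constant of $\nabla G$.

**Assumption 2.** For some $\mu>0$ and all $\phi\in\Phi$,

$$
\operatorname{dist}\big(0,\nabla G(\phi)+\mathcal N_\Phi(\phi)\big)^2\ge2\mu\big(G(\phi)-G(\phi^\star)\big),
$$

where $\mathcal N_\Phi$ is the normal cone. At interior points this is the usual PL inequality.

The learner knows the constants in these assumptions. Below, $C$ denotes constants that depend on $n,m,H,L,\mu,h_0$ and the stated parameters of the models and their class. They do not depend on $T$ or $n_\phi$. We take $T\ge2$.

### 3.2 Algorithm

Before episode $t$, a model learner supplies an $\hat L$-Lipschitz map $\hat f_t:\mathcal Z\to\mathcal X$, computed from the past. Its error on the trajectory of that episode is

$$
e_t=\min\Big\{1,\max_{0\le\tau\le H-2}\|\hat f_t(x_\tau,u_\tau)-x_{\tau+1}\|\Big\}.
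$$

Let $\lambda=\sqrt{1+\mu/(16\beta)}$. Split the episodes into consecutive batches $I_0,I_1,\dots$ of lengths $N_j=\lceil\lambda^j\rceil$. The parameter is fixed at $\phi_j$ during $I_j$, and $\phi_0\in\Phi$ is arbitrary.

Each episode has one perturbed time $\tau_t$. Let $Q_t(a)$ be the cost under $\phi_j$ and $\xi_t$ with offset $a$ at time $\tau_t$ and no other offset. Let
$$J_t=H\,\partial_\phi\pi_{\phi_j}(x_{\tau_t},\tilde x_{\tau_t}).$$
By causality, $J_t$ does not depend on $a$. Define $\hat Q_t$ and $\hat J_t$ in the same way by rolling out $\hat f_t$ from $x_0$, and put $\zeta_t=Q_t-\hat Q_t$.

**Algorithm 1.** For $j=0,1,\dots$ and each $t\in I_j$:

1. Set $S_t=\sum_{i\in I_j,\,i<t}e_i^2$ and $h_t^2=h_0^2\sqrt{1+S_t}/N_j$.
2. Draw $\tau_t\in\{0,\dots,H-1\}$, $v_t$ on the unit sphere of $\mathbb R^m$, and $w_t$ in its unit ball, all uniformly and independently.
3. Run $\phi_j$ with offset $h_tv_t$ at time $\tau_t$.
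4. Compute
$$
\widehat\nabla_t=J_t^\top\Big(\nabla\hat Q_t(h_tw_t)+\frac m{h_t}\,\zeta_t(h_tv_t)\,v_t\Big).\tag{2}
$$
5. Pass the observed transitions to the model learner.

At the end of the batch, set
$$\phi_{j+1}=\Pi_\Phi\Big(\phi_j-\frac1{\beta N_j}\sum_{t\in I_j}\widehat\nabla_t\Big).$$

The gradient in (2) exists almost surely because $\hat Q_t$ is Lipschitz. The estimator uses one real rollout and two model rollouts. Since $1+S_t\le N_j$,

$$
\bar h_j:=\max_{t\in I_j}h_t\le h_0N_j^{-1/4}.\tag{3}
$$

### 3.3 Theoretical Analysis

We first bound policy regret by prediction errors. We then bound those errors along every possible data sequence, which lets the two results be combined.

#### 3.3.1 Online Policy Learning

Write $\mathbb E_t$ for expectation given the history before episode $t$. For any Lipschitz $\zeta$, the divergence theorem gives

$$
\mathbb E_v\Big[\frac mh\zeta(hv)v\Big]=\mathbb E_w\nabla\zeta(hw),\tag{4}
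$$

with $v$ uniform on the sphere and $w$ uniform in the ball.

**Lemma 1.** For a constant $K$, every $t\in I_j$ and any radius $h_t\in(0,h_0]$ chosen from the past:

- (a) $\zeta_t$ is $K$-Lipschitz, $|\zeta_t(h_tv_t)|\le Ke_t$, and $\|J_t-\hat J_t\|\le Ce_t$.
- (b) $\|\mathbb E_t\widehat\nabla_t-\nabla G(\phi_j)\|\le Ch_t$.
- (c) $\mathbb E_tQ_t(h_tv_t)\le G(\phi_j)+Ch_t^2$.

*Proof.* Both $Q_t$ and $\hat Q_t$ are sums of compositions of Lipschitz maps. Compare the real and model states under the offset that was applied. Adding and subtracting $\hat f_t(x_\tau,u_\tau)$ gives

$$
\|\hat x_{\tau+1}-x_{\tau+1}\|\le\hat L(1+L)\|\hat x_\tau-x_\tau\|+2\sqrt n\,e_t.
$$

Hence all states differ by at most $Ce_t$, which proves (a).

The chain rule gives $\nabla_\phi g=\sum_\tau(\partial_\phi\pi_\phi(x_\tau,\tilde x_\tau))^\top\nabla_{o_\tau}g$. Thus $\nabla G(\phi_j)=\mathbb E_t[J_t^\top\nabla Q_t(0)]$. Applying (4) conditionally on $(\xi_t,\tau_t)$ gives $\mathbb E_t\widehat\nabla_t=\mathbb E_t[J_t^\top\nabla Q_t(h_tw_t)]$. Smoothness of $Q_t$ proves (b). Together with $\mathbb Ev_t=0$, it also proves (c). ∎

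Let $j_T$ index the batch containing $T$. Then $\lambda^{j_T-1}\le T$, so $j_T\le C\log T$ and $N_{j_T}\le CT$. From now on, $\delta_j$ denotes the average gradient estimate in batch $j$ minus $\nabla G(\phi_j)$.

**Lemma 2.** For any gradient estimates and any radii as in Lemma 1,

$$
\mathbb ER_T\le C\Big(1+\sum_{j<j_T}N_j\,\mathbb E\|\delta_j\|^2+\sum_{t\le T}\mathbb Eh_t^2\Big).
$$

*Proof.* Put $\Delta_j=G(\phi_j)-G(\phi^\star)$ and $D=\|\phi_{j+1}-\phi_j\|$. The projection satisfies

$$
-\nabla G(\phi_j)-\delta_j-\beta(\phi_{j+1}-\phi_j)\in\mathcal N_\Phi(\phi_{j+1}).
$$

Testing this against $\phi_j-\phi_{j+1}$ and using smoothness gives

$$
\Delta_{j+1}\le\Delta_j-\tfrac\beta2D^2+\|\delta_j\|D\le\Delta_j-\tfrac\beta4D^2+\|\delta_j\|^2/\beta.
$$

The same inclusion and Assumption 2 give

$$
2\mu\Delta_{j+1}\le(2\beta D+\|\delta_j\|)^2\le32\beta(\Delta_j-\Delta_{j+1})+34\|\delta_j\|^2.
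$$

Therefore $\lambda^2\Delta_{j+1}\le\Delta_j+2\|\delta_j\|^2/\beta$. Multiplying by $\lambda^j$ and summing yields

$$
(\lambda-1)\sum_{j\le j_T}\lambda^j\Delta_j\le\lambda\Delta_0+\frac2\beta\sum_{j<j_T}\lambda^j\|\delta_j\|^2.
$$

Now use $\Delta_0\le\|\nabla G(\phi_0)\|^2/(2\mu)\le C$, the inequalities $\lambda^j\le N_j\le2\lambda^j$, and Lemma 1(c). ∎

**Theorem 1.** Let $\mathcal E_j=\sum_{t\in I_j,\,t\le T}e_t^2$. Under Assumptions 1 and 2, Algorithm 1 with any $\hat L$-Lipschitz models satisfies

$$
\mathbb ER_T\le C\sum_{j\le j_T}\big(1+\mathbb E\sqrt{\mathcal E_j}\big)\le C\min\Big\{\sqrt T,\ \log T+\sqrt{\log T\cdot\mathbb E\textstyle\sum_{t\le T}e_t^2}\Big\}.\tag{5}
$$

*Proof.* Split $\delta_j$ into an average of martingale differences and an average of conditional biases. Lemma 1 gives $\|\widehat\nabla_t\|^2\le C(1+e_t^2/h_t^2)$, and hence

$$
N_j\mathbb E\|\delta_j\|^2\le C\,\mathbb E\Big[1+\frac1{N_j}\sum_{t\in I_j}\frac{e_t^2}{h_t^2}+\sum_{t\in I_j}h_t^2\Big].
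$$

Summing over $t\in I_j$ with $t\le T$, we have $\sum h_t^2\le\sqrt{1+\mathcal E_j}$. Since $e_t\le1$, we also have

$$
\frac{h_0^2}{N_j}\sum\frac{e_t^2}{h_t^2}=\sum\frac{e_t^2}{\sqrt{1+S_t}}\le2\sum\Big(\sqrt{S_t+e_t^2}-\sqrt{S_t}\Big)=2\sqrt{\mathcal E_j}.
$$

Lemma 2 gives the first inequality. The second follows from $\mathcal E_j\le N_j$, and from the Cauchy–Schwarz and Jensen inequalities. ∎

With a generator, the logarithm can be removed if large errors are rare. We say that a model learner has property $(\mathrm M_p)$ if, almost surely,

$$
\#\{t\in I_j:e_t>y\}\le Cy^{-p}\qquad\text{for all }j\text{ and all }y\in[\bar h_j^2,1].
$$

For $0<p<2$, define **Algorithm 2** by changing steps 1 and 4 of Algorithm 1. In batch $j$ put

$$
\epsilon=N_j^{-1/8},\qquad h_t^2=h^2=h_0^2\,\epsilon^{1-p/2}/N_j,\qquad\kappa=K(\epsilon+2h),\qquad B=(j+1)^2.
$$

Using fresh references, times and ball points, simulate $B$ conditionally independent copies $Z_{t,1},\dots,Z_{t,B}$ of $\hat J_t^\top\nabla\hat Q_t(hw_t)$. Write $[\,\cdot\,]_\kappa$ for clipping to $[-\kappa,\kappa]$, and replace (2) by

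$$
\widehat\nabla_t'=\frac1B\sum_{i=1}^BZ_{t,i}+(J_t-\hat J_t)^\top\nabla\hat Q_t(hw_t)+\frac mh\,[\zeta_t(hv_t)]_\kappa\,J_t^\top v_t.
$$

**Theorem 2.** Under Assumptions 1 and 2, suppose that a generator is available and that the $\hat L$-Lipschitz models satisfy $(\mathrm M_p)$ with $0<p<2$. Then Algorithm 2 has $\sup_T\mathbb ER_T\le C$.

*Proof.* Fix a batch and write $N=N_j$. For the analysis only, define

$$
U_t=J_t^\top\nabla\big(\zeta_t-[\zeta_t]_\kappa\big)(hw_t).
$$

By (4), $\widehat\nabla_t'+U_t$ has the same conditional mean as (2). Its bias is therefore at most $Ch$.

If $e_t\le\epsilon$, Lemma 1(a) gives $|\zeta_t|\le\kappa$ on the whole ball of radius $h$, so $U_t=0$. Hence $\|U_t\|\le C\,\mathbf 1\{e_t>\epsilon\}$. Since $h\le\epsilon$, the clipped residual has absolute value at most $3K\min(e_t,\epsilon)$. Also $\|J_t-\hat J_t\|^2\le C\big(\min(e_t,\epsilon)^2+\mathbf 1\{e_t>\epsilon\}\big)$. The conditional variance of $\widehat\nabla_t'+U_t$ is thus at most

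$$
C\,\mathbb E_t\Big[\frac1B+\frac{\min(e_t,\epsilon)^2}{h^2}+\mathbf 1\{e_t>\epsilon\}\Big].
$$

Because $h^2\le1/N$, property $(\mathrm M_p)$ applies to all $y\ge1/N$. At most $CN^{1/4}$ episodes of the batch have $e_t>\epsilon$, so $\|\sum_tU_t\|\le CN^{1/4}$. Moreover,

$$
\sum_{t\in I_j}\min(e_t,\epsilon)^2=\int_0^\epsilon2y\,\#\{t\in I_j:e_t>y\}\,dy\le\frac1N+C\epsilon^{2-p}\le C\epsilon^{2-p}.
$$

Splitting $\delta_j$ into martingale differences, biases and the terms $U_t$ gives

$$
N\,\mathbb E\|\delta_j\|^2+Nh^2\le C\Big(\frac1B+\frac{\epsilon^{2-p}}{Nh^2}+Nh^2+N^{-1/2}\Big)\le C\Big(\frac1{(j+1)^2}+N_j^{-(2-p)/16}\Big).
$$

This is summable in $j$, and Lemma 2 completes the proof. ∎

#### 3.3.2 Online Model Learning

We consider two forms of prior knowledge.

**Entropy class.** The map $f$ lies in a known class of uniformly Lipschitz maps. For every $y\in(0,1]$, the class contains a $y$-net in the supremum norm with at most $2^{Ay^{-p}}$ elements, where $p>0$.

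**Hölder class.** For known $s\ge2$ and $M$, each coordinate of $f$ extends to $\mathbb R^{n+m}$ with derivatives up to order $\lceil s\rceil-1$ bounded by $M$. The derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

In the Hölder case we also fix an integer *occupancy dimension* $1\le d\le n+m$. This means that, for each $\phi$ and each $r\in(0,1]$, the state–input pairs visited without offsets can be covered by $A_0r^{-d}$ balls of radius $r$. The value $d=n+m$ is always admissible. A smaller $d$ is admissible, for example, when references are described by $d$ bounded numbers on which $x_0$ and $\pi$ depend in a Lipschitz way.

We use the standard expansion in sufficiently regular compactly supported wavelets (Meyer, 1992). There are functions $\varphi_{li}$ on $\mathbb R^{n+m}$, with levels $l\ge0$, and a constant $C_0\ge1$ with these properties:

- $|\varphi_{li}|\le1$, and $\varphi_{li}$ is $C_02^l$-Lipschitz.
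- A ball of radius $2^{-l}$ meets at most $C_0$ supports of level $l$.
- Each coordinate of $f$ is a uniformly convergent sum $\sum\theta^\star_{li}\varphi_{li}$ with $\theta^\star_{li}\in\Theta_l:=[-C_02^{-ls},C_02^{-ls}]$.

Since $s>1$, all series with coefficients in these intervals are uniformly Lipschitz.

Call a wavelet *active* in batch $j$ if it is nonzero at some pair visited in that batch. An offset moves a trajectory by at most $C\bar h_j$. So the number of active wavelets of level $l$ is at most

$$
C\,2^{ld}(1+2^l\bar h_j)^{n+m}.\tag{6}
$$

**A gradient learner.** At the start of batch $j$, set all coefficients to zero. Let $\ell\ge0$ be the least integer with $2^{\ell\max(d,2s)}\ge N_j$. Put $a_l=2^{l(d/2-s)}$ and $\Lambda=\sum_{l\le\ell}a_l$. Predict each coordinate by $\sum_{l\le\ell}\sum_i\theta_{li}\varphi_{li}$, and project the resulting vector onto $\mathcal X$.

After each episode, treat each coordinate separately. Choose the visited pair $z$ at which its unprojected prediction error $\eta$ is largest in absolute value, and set

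$$
\theta_{li}\leftarrow\Pi_{\Theta_l}\Big(\theta_{li}-\frac{a_l}{C_0\Lambda}\,\eta\,\varphi_{li}(z)\Big),\qquad l\le\ell.
$$

This changes $O(1+\log t)$ coefficients.

**Lemma 3.** For the Hölder class, this learner gives $\mathcal E_j\le C\Lambda^2$ in Algorithm 1.

*Proof.* We have $2^\ell\le2N_j^{1/4}$. By (3) and (6), at most $C2^{ld}$ wavelets of each level $l\le\ell$ are active. For one coordinate, let $V=\sum(\theta_{li}-\theta^\star_{li})^2/a_l$, summed over these wavelets. Initially $V\le C\sum_{l\le\ell}2^{l(d-2s)}/a_l=C\Lambda$.

At an update, $\sum_{l\le\ell}\sum_i(\theta_{li}-\theta^\star_{li})\varphi_{li}(z)=\eta+b$, where the omitted tail satisfies $|b|\le C2^{-\ell s}$. Also $\sum a_l\varphi_{li}(z)^2\le C_0\Lambda$. Projection does not increase $V$, so $V$ changes by at most

$$
\frac{-2\eta(\eta+b)+\eta^2}{C_0\Lambda}\le\frac{-\eta^2/2+2b^2}{C_0\Lambda}.
$$

Summing gives $\sum\eta^2\le C\Lambda^2+CN_j2^{-2\ell s}$. Finally, $N_j2^{-2\ell s}\le\max(1,a_\ell^2)\le\Lambda^2$, and $e_t^2$ is at most the sum of the values $\eta^2$ over the coordinates. ∎

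**A median learner.** Let $\nu$ be a probability measure on maps $\mathcal Z\to\mathbb R^n$ with uniformly Lipschitz coordinates. Let $V_k$ be the set of maps that fit all stored transitions within $2^{-k}$ in every coordinate. For the measures used below, $\nu(V_k)>0$.

Let $\operatorname{med}_k(z)$ be the coordinatewise lower median of the value at $z$ under $\nu(\cdot\mid V_k)$. Let $P_{k,z}$ be the projection onto the box $\operatorname{med}_k(z)+[-2^{-k},2^{-k}]^n$. Predict

$$
\hat f_t(z)=\Pi_{\mathcal X}P_{0,z}P_{1,z}\cdots P_{t,z}(0).
$$

Medians, minima and maxima preserve a common Lipschitz constant, so these models are uniformly Lipschitz.

**Lemma 4.** There are choices of $\nu$ with the following guarantees.

- (a) For an entropy class, storing all data gives $\#\{t\ge1:e_t>y\}\le Cy^{-p}$ for every $y\in(0,1]$.
- (b) For a Hölder class, discarding the data after each batch gives $(\mathrm M_p)$ with $p=d/s$.

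*Proof.* Consider a finite run of episodes that starts with no stored data and discards none. Let $\omega_k=\log_2(1/\nu(V_k))$ at its end.

Say that level $k$ *fails* in an episode if an observed successor lies outside the corresponding level-$k$ box. All maps on the opposite side of the median, including the median value, then leave $V_k$. So $\nu(V_k)$ is at least halved, and level $k$ fails at most $\omega_k$ times.

Suppose $t\ge k$ and no level up to $k$ fails. After $P_{k,z}$ is applied, the prediction is within $2\sqrt n\,2^{-k}$ of the true successor. The remaining projections are onto convex sets containing that successor, so they cannot increase the error. Therefore

$$
\#\{t:e_t>2\sqrt n\,2^{-k}\}\le k+\sum_{i\le k}\omega_i.\tag{7}
$$

For (a), give total mass $2^{-k-1}$ to a $2^{-k}$-net, spread uniformly, for each $k\ge0$. One element of this net stays in $V_k$, so $\omega_k\le k+1+A2^{kp}$. Apply (7) with the least $k$ such that $2\sqrt n\,2^{-k}\le y$.

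For (b), let the wavelet coefficients be independent and uniform on their intervals $\Theta_l$. Given $k$, let $\ell$ be the least integer with $3C_0^22^{-\ell s}\le2^{-k}$. Suppose every active coefficient of level $l\le\ell$ is within $C_02^{-\ell s}2^{l-\ell}$ of its true value. Then the error at every stored pair is at most

$$
C_0^2\,2^{-\ell s}\sum_{l\le\ell}2^{l-\ell}+2C_0^2\sum_{l>\ell}2^{-ls}\le2^{-k}.
$$

Each coefficient meets its condition with probability at least $2^{-1-(s+1)(\ell-l)}$. In particular, $\nu(V_k)>0$.

For $y\ge\bar h_j^2$, only levels with $2^{-k}\ge\bar h_j^2/(4\sqrt n)$ are needed in (7). For those, $2^\ell\le C2^{k/s}\le C/\bar h_j$, because $s\ge2$. Now (6) gives

$$
\omega_k\le C\sum_{l\le\ell}2^{ld}(1+\ell-l)\le C2^{kd/s},
$$

and (7) proves (b). ∎

#### 3.3.3 Summary

Combining the two parts gives bounds with no remaining model-error term.

**Theorem 3.** Let Assumptions 1 and 2 hold.

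- (a) For an entropy class, Algorithm 1 with the median learner has $\mathbb ER_T\le C(\log T+T^{1/2-1/p})$. If $p<2$ and a generator is available, Algorithm 2 has $\mathbb ER_T\le C$.
- (b) For a Hölder class with occupancy dimension $d$ and $s\ne d/2$, Algorithm 1 with the gradient learner has
$$\mathbb ER_T\le C\big(\log T+T^{1/2-s/d}\big).$$
If $s=d/2$, the median learner gives $C\log^{3/2}T$, and gives $C\log T$ when $d=n+m$.
- (c) For a Hölder class with $s>d/2$ and a generator, Algorithm 2 with the median learner has $\mathbb ER_T\le C$.

*Proof.* The constant bounds follow from Theorem 2 and Lemma 4.

For Algorithm 1, property $(\mathrm M_p)$ and (3) give

$$
\mathcal E_j\le1+\int_{N_j^{-1/2}}^12y\min(N_j,Cy^{-p})\,dy\le C\begin{cases}1,&p<2,\\1+j,&p=2,\\N_j^{1-2/p},&p>2.\end{cases}
$$

Inserting this in (5) proves (a) for $p\ne2$, and the $\log^{3/2}T$ bound in (b).

For an entropy class with $p=2$, Lemma 4(a) counts errors over all episodes at once. The same integral then gives $\sum_{t\le T}e_t^2\le C\log T$, and (5) gives $C\log T$. The Hölder ball is an entropy class with $p=(n+m)/s$ (Kolmogorov and Tikhomirov, 1959), which settles the case $2s=d=n+m$.

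Finally, in Lemma 3 we have $\Lambda\le CN_j^{1/2-s/d}$ if $s<d/2$, and $\Lambda\le C$ if $s>d/2$. Summing in (5) completes (b). ∎

**Theorem 4.** Fix $n,m\ge1$, $H\ge2$, $s\ge2$, $M>0$ and an integer $1\le d\le n+m$. There are constants $L,\mu,h_0,A_0,c_0>0$ such that the following holds for every $T$ and every learner in the protocol of Section 3.1. Among problems in the Hölder class with occupancy dimension $d$ that satisfy Assumptions 1 and 2:

- (a) If $s<d/2$, some problem has $\mathbb ER_T\ge c_0T^{1/2-s/d}$, even if the learner knows $\mathcal D$.
- (b) If $\mathcal D$ is unknown and there is no generator, some problem has $\mathbb ER_T\ge c_0\log T$, even if the learner knows $f$.

The proof is in the Appendix. In these problems, $g(\cdot,0;\xi)$ is strongly convex for every reference.

#### 3.3.4 Remarks

**The form of the PL condition.** Nan et al. assume $\|\nabla g(\phi;\xi)\|^2\ge2\mu(g(\phi;\xi)-g(\phi^\star;\xi))$ for each reference. Their passage to expectations treats the next iterate as independent of the current reference, and the condition is not sufficient for (1).

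To see this, take $\Phi=[-1,1]^2$, $f(x,u)=u$, $\pi_\phi\equiv\phi$ and $H=2$. Choose the cost of $x_1$ so that

$$
g(\phi;\xi)=U(\phi_1)+\xi\phi_2,\qquad\xi\text{ uniform on }\{-1,1\}.
$$

Here $U$ is smooth, takes values in $[0,1]$, equals $1$ near $0$, and has minimum $0$. Every gradient has norm at least $1$ and every cost gap is at most $3$, so their condition holds with $\mu=1/6$.

Start near $\phi_1=0$ with the exact model. The gradient points along the second axis and their preconditioner is diagonal. So $\phi_1$ never moves, and the expected regret is $T$.

**Misspecified models.** Theorem 1 does not require the model class to contain $f$. If $e_t\le\varepsilon$ throughout, it gives regret $O(\log T+\varepsilon\sqrt T)$. A constant gradient error makes (1) linear in $T$.

**Examples of bounded regret.** Assume a generator is available and Assumptions 1 and 2 hold. Networks with a fixed architecture, bounded weights and Lipschitz activations have logarithmic entropy. Theorem 3(a) gives bounded regret whenever such a class contains $f$. With $s=2$, Theorem 3(c) gives bounded regret for occupancy dimension at most three, whatever the state dimension.

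## 4 Discussion

### 4.1 Coupling of Model and Policy Learning

The analysis needs no separation of time scales. In Algorithm 1, an inaccurate model increases the variance of the gradient estimate but does not change its mean. In the other direction, Lemmas 3 and 4 hold for every sequence of policies that the algorithms can produce.

The perturbation radius links the two learners. A batch of length $N$ with prediction loss $\mathcal E$ costs about $Nh^2+\mathcal E/(Nh^2)$, whose minimum has order $\sqrt{\mathcal E}$.

### 4.2 Limitations

The results concern Algorithms 1 and 2, not the unmodified algorithm of Nan et al., and we report no experiments. The constants can grow exponentially with $H$ and with $n+m$. The median learner, used for bounded regret, general entropy classes and critical smoothness, is not computationally efficient in general.

The lower bound covers learners that fix their parameter and offsets before seeing the reference, as the algorithm of Nan et al. does. It does not cover exploration that adapts to the current reference. At $s=d/2$, the exact rate remains open when $d<n+m$ or a generator is available.

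## 5 Conclusion

For smooth deterministic systems with a PL expected cost, one small input perturbation per episode turns a bound on prediction error into a bound on policy regret. In the protocol considered here, the optimal regret is $T^{1/2-s/d}$ below the smoothness threshold $s=d/2$. Above it, the optimal regret is logarithmic, and it is bounded when references can be sampled offline.

## Appendix: Derivation of the Lower Bounds

Notation introduced here is local. Take $\mathcal X=[-1,1]^n$, $\mathcal U=[-1,1]^m$, $\Phi=[-\frac18,\frac18]$ and $h_0=\frac18$. Let $\mathbf e$ be the last coordinate vector of $\mathbb R^m$.

### A.1 Proof of Theorem 4(a)

We may assume $d=n+m$. Otherwise, use only $d$ coordinates, including at least one state and one input. The initial state, policy and dynamics set the others to zero, and the cost and dynamics ignore them. Put $q=d-1$. Since $d>2s\ge4$, we have $q\ge4$.

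**Step 1: the problems.** A reference is specified by a point $(x^\circ,u^\circ)\in[\frac14,\frac34]^d$, and $x_0=x^\circ$. The policy outputs $u^\circ+\phi\mathbf e$ at time $0$ and zero afterwards. The cost is $\frac12\|u_0-u^\circ\|^2$ plus the first coordinate of $x_1$. The dynamics are $f=(F,0,\dots,0)$, with $F$ defined next.

Divide $[\frac14,\frac34]^d$ into $N=\lceil T^{1/d}\rceil^d\ge T$ cells of side $2r$. Then $T^{-1/d}/8\le r\le\frac14$. In each cell use rescaled coordinates $(y,v)\in[-1,1]^q\times[-1,1]$, where $v$ corresponds to the last input. Under $\mathcal D$, the cell and $y$ are uniform and $v=0$.

Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^q$ and mean $1$ on that cube. Fix a smooth $\chi_1$ with compact support in $(-1,1)$ that equals $1$ on $[-\frac12,\frac12]$. On cell $j$, define

$$
F=\chi(y)\chi_1(v)\big(\sigma W_j(y)+\gamma rv\big),\qquad W_j(y)=\sum_{|\alpha|\le T}w_{j\alpha}2^{-|\alpha|}y^\alpha,
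$$

where $\alpha$ ranges over multi-indices and $|w_{j\alpha}|\le1$. Extend $F$ with period $\frac12$ in each input, and by zero for states outside $[\frac14,\frac34]^n$. Set

$$
\sigma=\varepsilon r^s,\qquad\gamma\in\{0,\bar\gamma\},\qquad\bar\gamma^2=c_1\sigma/\sqrt T,
$$

with small constants $\varepsilon>0$ and $0<c_1\le\varepsilon8^{-s}$. Since $r^{s-2}\sqrt T\ge8^{-s}$, we have $\bar\gamma r\le\sigma$.

The derivatives of $W_j$ of any fixed order are bounded on the cube, uniformly in $T$ and $w$. Hence the derivatives of $F$ of order $i\le\lceil s\rceil$ are at most $C\varepsilon r^{s-i}$. Treating distances below and above $r$ separately bounds the Hölder norm by $C\varepsilon$.

Choose $\varepsilon$ so that $F$ is in the Hölder class and
$$|F|<\tfrac14,\qquad\|\nabla F\|\le1,\qquad\|\nabla^2F\|\le\tfrac12,\qquad\bar\gamma<r/2.$$
The cost is then $\frac12$-strongly convex in $u_0$. Assumptions 1 and 2 hold with constants independent of $T$. Since $|F|<\frac14$, every transition after the first returns zero.

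**Step 2: the observations.** The learner's choice matters only through $\psi_t=\phi^{(t)}\mathbf e+o^{(t)}_0$. Let $a_t\in[-r,r)$ be the last coordinate of $\psi_t$ reduced modulo $2r$. Then $|a_t|\le\|\psi_t\|$.

Reduce the visited point $(x^\circ,u^\circ+\psi_t)$ modulo the periods. Its last local coordinate is $a_t/r$. Its cell and remaining coordinates, $z_t=(j_t,y_t)$, are uniform whatever $\psi_t$ is. Thus the $z_t$ are i.i.d. and independent of $w$ and of the learner's random seed. All feedback can be computed from $\psi_t$, $z_t$ and

$$
O_t=\sigma W_{j_t}(y_t)+\gamma a_t.\tag{8}
$$

We regard the learner as a function of these data, extended arbitrarily to all real values of $O_t$.

The expected cost of $\psi_t$ is $\frac12\|\psi_t\|^2+\chi_1(a_t/r)(\text{const}+\gamma a_t)$. It is $\frac12$-strongly convex and stationary at $-\gamma\mathbf e$. Hence $\phi^\star=-\gamma$, and

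$$
\mathbb ER_T\ge\tfrac14\,\mathbb E\sum_t\|\psi_t+\gamma\mathbf e\|^2.\tag{9}
$$

Draw the coefficients independently with density $\frac{15}{16}(1-x^2)_+^2$, and let $\mathsf p(w)$ be their joint density. Write $\mathbb P_\gamma$ for the law of the whole experiment.

If $\mathbb E_0\sum_t\|\psi_t\|^2>T\bar\gamma^2/32$, then (9) gives average regret at least $T\bar\gamma^2/128$. We may therefore assume

$$
\mathbb E_0\sum_t\|\psi_t\|^2\le T\bar\gamma^2/32.\tag{10}
$$

The event $\mathcal A=\{\sum_t\|\psi_t\|^2\le T\bar\gamma^2/4\}$ then has $\mathbb P_0(\mathcal A)\ge\frac78$. We will show that $\mathbb P_{\bar\gamma}(\mathcal A)\ge\frac1{32}$.

**Step 3: a change of coefficients that hides the signal.** Fix the seed and $z_1,\dots,z_T$, which are almost surely distinct. Let $k_t$ be the number of other visits to cell $j_t$. The polynomial

$$
P_t(y)=\prod_{i\ne t:\ j_i=j_t}\frac{\langle y-y_i,\,y_t-y_i\rangle}{\|y_t-y_i\|^2}
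$$

has degree $k_t<T$. It equals $1$ at $y_t$ and $0$ at the other points visited in that cell. Let $b_t$ be the coefficient vector, supported on cell $j_t$, for which $\sigma W_{j_t}=P_t$.

The coefficients of the $i$th factor have $\ell_1$ norm at most $2\sqrt q/\|y_t-y_i\|$. So $b_t$ vanishes in degrees above $k_t$, and

$$
\|b_t\|_\infty^2\le\sigma^{-2}\prod_{i\ne t:\ j_i=j_t}\frac{16q}{\|y_t-y_i\|^2}.\tag{11}
$$

Let $a_t(w)$ be the learner's values in the run with $\gamma=0$ and coefficients $w$. Define

$$
D(w)=\bar\gamma\sum_ta_t(w)\,b_t.
$$

Write $w=w'+\sum_tn_tb_t$, where $n_t=\sigma W_{j_t}(y_t)$ and all these evaluations vanish for $w'$. In these linear coordinates, $a_t$ depends only on $n_1,\dots,n_{t-1}$. The maps $w\mapsto w\pm D(w)$ are therefore triangular shears. They are bijections, and by Fubini's theorem they preserve Lebesgue measure.

By (8) and induction on $t$, the run with $(\bar\gamma,w-D(w))$ has the same observations and decisions as the run with $(0,w)$. Put $\rho_\pm=\mathsf p(w\pm D(w))/\mathsf p(w)$. Changing variables, and then averaging over the seed and the $z_t$, gives

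$$
\mathbb P_{\bar\gamma}(\mathcal A)\ge\mathbb E_0[\mathbf 1_{\mathcal A}\,\rho_-],\qquad\mathbb E_0\rho_+\le1.\tag{12}
$$

Define
$$\Xi=\sum_{j,\alpha}\frac{D_{j\alpha}(w)^2}{(1-|w_{j\alpha}|)^2}.$$
The identity

$$
\frac{(1-(x+a)^2)(1-(x-a)^2)}{(1-x^2)^2}=\Big(1-\frac{a^2}{(1-x)^2}\Big)\Big(1-\frac{a^2}{(1+x)^2}\Big)
$$

shows that

$$
\rho_+\rho_-\ge1-4\Xi\ge\tfrac12\qquad\text{whenever }\Xi\le\tfrac18.\tag{13}
$$

**Step 4: the change is small.** Let $\Gamma_j=\sum_\alpha2^{-|\alpha|}(1-|w_{j\alpha}|)^{-2}$. Each factor $(1-|w_{j\alpha}|)^{-2}$ has mean $35/8$, so $\mathbb E\Gamma_j\le5\cdot2^q$. For $S\subseteq[T]=\{1,\dots,T\}$, define

$$
Y((j,y);S)=\Gamma_j\prod_{i\in S:\ j_i=j}\frac{64q}{\|y-y_i\|^2}.
$$

Let $\bar Y(S)$ be its average over a uniform $(j,y)$. Every factor in the product is at least $1$, so $\bar Y$ increases with $S$.

Apply Cauchy–Schwarz to the $k_t+1\le2^{k_t}$ terms of $D$ in cell $j_t$. Then use (11) and $\sum_{|\alpha|\le k_t}(1-|w_{j_t\alpha}|)^{-2}\le2^{k_t}\Gamma_{j_t}$. This gives

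$$
\Xi\le\frac{\bar\gamma^2}{\sigma^2}\sum_t\|\psi_t\|^2\,Y(z_t;[T]\setminus\{t\}).\tag{14}
$$

Since $q>2$, the constant $C_q=\sup_y\mathbb E_{y'}[64q/\|y-y'\|^2]$ is finite, where $y'$ is uniform on the cube. Independence and $N\ge T$ give

$$
\mathbb E\bar Y([T])\le5\cdot2^q(1+C_q/N)^T\le5\cdot2^qe^{C_q}=:C_1.
$$

So the event $\mathcal B=\{\bar Y([T])\le8C_1\}$ has probability at least $\frac78$.

In the $t$th term of (14), bound $\mathbf 1_{\mathcal B}$ by $\mathbf 1\{\bar Y([T]\setminus\{t\})\le8C_1\}$. The point $z_t$ is independent of $(\psi_t,w,(z_i)_{i\ne t})$, so it can be integrated out. With (10), we obtain

$$
\mathbb E_0[\Xi\,\mathbf 1_{\mathcal B}]\le\frac{8C_1\bar\gamma^2}{\sigma^2}\,\mathbb E_0\sum_t\|\psi_t\|^2\le\frac{C_1c_1^2}4.
$$

Choose $c_1$ so that also $c_1^2\le1/(16C_1)$. Then $\mathbb P_0(\mathcal B\cap\{\Xi>\frac18\})\le\frac18$.

**Step 5: conclusion.** By (12), $\mathbb P_0(\rho_+>8)\le\frac18$. Hence the events $\mathcal A$, $\mathcal B$, $\{\Xi\le\frac18\}$ and $\{\rho_+\le8\}$ hold together with probability at least $\frac12$. On their intersection, (13) gives $\rho_-\ge\frac1{16}$. So (12) gives $\mathbb P_{\bar\gamma}(\mathcal A)\ge\frac1{32}$.

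On $\mathcal A$, the triangle inequality gives $\sum_t\|\psi_t+\bar\gamma\mathbf e\|^2\ge T\bar\gamma^2/4$. By (9), whether or not (10) holds, some fixed $(\gamma,w)$ has

$$
\mathbb ER_T\ge\frac{T\bar\gamma^2}{512}\ge\frac{c_1\varepsilon\,8^{-s}}{512}\,T^{1/2-s/d}.\qquad∎
$$

### A.2 Proof of Theorem 4(b)

Take $f=0$, $x_0=0$ and $\pi_\phi\equiv\phi\mathbf e$. The reference is a Bernoulli variable $b$ with unknown mean $\varrho$, and the episode cost is $\frac12\|u_0-b\,\mathbf e/8\|^2$. The expected excess cost of $u_0$ is $\frac12\|u_0-\varrho\,\mathbf e/8\|^2$.

In episode $t$, the input $u_0$ is chosen from $t-1$ samples. For $\varrho$ uniform on $[0,1]$, the Bayes mean squared error of estimating $\varrho$ from these samples is $1/(6(t+1))$. Therefore some $\varrho$ has

$$
\mathbb ER_T\ge\sum_{t=1}^T\frac1{768\,(t+1)}\ge c_0\log T.\qquad∎
$$
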